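# Learning Regular Selective Sum-Product Networks of Arbitrary Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weights of a selective sum-product network (SPN) can be estimated in closed form. Its structure, however, is learned by heuristics, and in the worst case learning it is as hard as learning noisy parity. We show that this hardness needs specially chosen weights. Take any regular selective SPN over binary variables, with arbitrary depth, shared sub-networks and context-dependent variable order, and perturb its weights at random by a constant amount. From i.i.d. samples alone, a quasi-polynomial time algorithm then finds a regular selective SPN within Kullback-Leibler divergence ε of it, with high probability. A variant with implicitly represented output needs only polynomially many samples. The proof rests on two properties of random weights which hold for every graph: each frequently visited node is identified by the values of logarithmically many variables, and pairwise covariances control the dependence between arbitrarily large sets of variables.

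## 1. Introduction

Inference-aware learning searches for a model within a class in which inference is exact and cheap (Darwiche, 2003; Lowd & Domingos, 2008; Poon & Domingos, 2011). Sum-product networks (SPNs) form such a class. They can condition on different variables in different contexts, factorize differently in each context, and reuse a sub-network in many contexts. The same freedom makes their structure difficult to find.

Peharz et al. (2014) studied *selective* SPNs, in which the children of each sum node have disjoint supports. They focused on *regular selective* SPNs, in which a single variable tells the children apart. They derived maximum likelihood weights in closed form, which leaves the structure as the remaining problem. For this they used hill-climbing over tree-shaped networks, and left nodes with several parents to future work. Other structure learners for selective models (Rahman et al., 2014; Liang et al., 2017) are heuristic as well. The underlying question is whether a small regular selective SPN can be learned from its samples when nothing is known about its graph.

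For worst-case weights there is a well-known obstacle. Kearns et al. (1994) encoded noisy parity in a probabilistic automaton of width two, and this automaton is a regular selective SPN with $O(n)$ sum nodes. In this paper we keep the graph worst-case and let the weights be random, in the sense of smoothed analysis (Spielman & Teng, 2004). We show that *every* regular selective structure then becomes learnable in quasi-polynomial time, by an algorithm which outputs a regular selective SPN. The learner is given no variable order and no scopes, and it makes no queries. We assume nothing about depth, treewidth, the number of parents, or how often nodes are visited. To our knowledge this is the first subexponential-time learning guarantee for the full class of these structures.

Section 2 fixes a normal form for the networks. Section 3 states the results, the structural lemmas and the algorithm, and discusses earlier work. Section 4 concludes, and all proofs are in the appendix.

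The variables $X_1,\dots,X_n$, $n\ge2$, are binary and are identified with their indices in $[n]$. A *context* $\kappa$ is an assignment to some of the variables, and also the event that this assignment holds. We write $q|_A$ for the marginal of a distribution $q$ on $A$. TV, KL and Ent denote total variation distance, Kullback-Leibler divergence and entropy, the last two in nats.

## 2. Regular Selective Sum-Product Networks

**Definition 1.** *A* regular selective SPN *is a rooted acyclic graph of sum and product nodes. Each node $\mathsf N$ has a scope $\mathbf{sc}(\mathsf N)\subseteq[n]$ and represents a distribution $p_{\mathsf N}$ on it.*

1. *A product node has any number of sum nodes as children, possibly none. Their scopes partition its scope, and it represents the product of their distributions.*
2. *A sum node $\mathsf S$* tests *a variable $j\in\mathbf{sc}(\mathsf S)$. It has two product nodes $\mathsf S_0,\mathsf S_1$ of its own as children, both with scope $\mathbf{sc}(\mathsf S)\setminus\{j\}$. With weights $w_{\mathsf S,1}=\theta_{\mathsf S}$ and $w_{\mathsf S,0}=1-\theta_{\mathsf S}$, it represents $\sum_b w_{\mathsf S,b}\,\mathbb 1[X_j=b]\,p_{\mathsf S_b}$.*

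*The root $\mathsf R$ is a product node with scope $[n]$, and $p=p_{\mathsf R}$. Sum nodes may have any number of parents.*

For non-constant binary variables with indicator leaves, this is a normal form of Definition 2 of Peharz et al. (2014). There, each child of a two-child sum node reaches only one indicator of the tested variable, so this indicator factors out. Removing one-child sums and collapsing products then gives the form above, with the same weights. Throughout, $s\ge n$ is an upper bound on the number of sum nodes, so there are at most $3s$ product nodes.

The *calculation tree* of an input $\mathbf x$ starts at the root. It enters all children of a product node, and the child $\mathsf S_{x_j}$ of a sum node $\mathsf S$ testing $j$. We say that $\mathbf x$ *visits* the nodes of this tree. The tree contains exactly one sum node testing each variable, and $p(\mathbf x)$ is the product of the $n$ selected weights.

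Let $r(\mathsf N,\mathsf N')$ be the probability under $p_{\mathsf N}$ that the tree started at $\mathsf N$ contains $\mathsf N'$, and let $r(\mathsf N)=r(\mathsf R,\mathsf N)$. Equivalently, $r(\mathsf N,\mathsf N')$ is the sum, over all paths from $\mathsf N$ to $\mathsf N'$, of the product of the weights on the path.

If $\mathbf x$ visits $\mathsf N$, the rest of its tree tests only variables outside $\mathbf{sc}(\mathsf N)$. This gives the following *Markov property*, which also holds with any node in place of the root:

> Whether $\mathsf N$ is visited depends only on the variables outside $\mathbf{sc}(\mathsf N)$. Given any values of these for which it is visited, the variables in $\mathbf{sc}(\mathsf N)$ have distribution $p_{\mathsf N}$.

## 3. Learning Smoothed Networks

We use the bounded-density model of Beier & Vöcking (2004).

**Definition 2.** *A regular selective SPN is* $\phi$-smoothed *if its graph is fixed and its weights $\theta_{\mathsf S}$ are independent, each with its own density on $[0,1]$ bounded by $\phi$.*

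For example, an adversary may choose the graph and an interval of length $1/\phi$ for each weight, from which the weight is then drawn uniformly. Uniform priors on the weights are the case $\phi=1$. The weights are drawn once, and the learner sees i.i.d. samples from the resulting $p$. It is given $n,s,\phi$ and $\varepsilon,\delta\in(0,1)$. Let $Z=s\phi/(\varepsilon\delta)$.

**Theorem 1.** *There is an algorithm which, for every $\phi$-smoothed regular selective SPN with at most $s$ sum nodes, outputs a regular selective SPN $Q$ with $\mathrm{KL}(p\,\|\,Q)\le\varepsilon$, with probability at least $1-\delta$ over weights and samples. It uses $Z^{O(\phi^2\log n)}$ samples and $Z^{O(\phi^2\log^3 n)}$ time.*

For networks of polynomial size this is quasi-polynomial, even when the perturbations have width $1/\mathrm{polylog}(n)$. The error $\varepsilon$ refers to the whole joint distribution, and the size of $Q$ is bounded by the running time. The cost is lower if we only ask for an evaluator and a sampler, as in the model of Kearns et al. (1994).

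**Theorem 2.** *The same accuracy and confidence can be achieved with $Z^{O(\phi^2)}$ samples and $Z^{O(\phi^2\log n)}$ time if $Q$ may be represented implicitly. The representation allows exact evaluation of $Q(\mathbf x)$ and exact sampling, each in $\mathrm{poly}(n)$ operations.*

By the reduction of Kearns et al., either theorem for worst-case weights would give a quasi-polynomial algorithm for noisy parity.

The learner faces three tasks. It must obtain samples from an unknown inner node, find how that node factorizes, and assemble the results without meeting exponentially many scopes. We treat them in turn.

### 3.1. Short Contexts Identify Nodes

Whether a node is visited can depend on all variables above it, for example through their parity. With random weights, however, a short stretch of the path to the node is strong evidence that the node was reached.

**Lemma 1.** *Let $\beta\in(0,1)$ and $L=\lceil 96\phi^2\ln(2sn/(\delta\beta^2))\rceil$. With probability at least $1-\delta$ over the weights, every product node $\mathsf P$ with $r(\mathsf P)\ge\beta$ has a context $\kappa_{\mathsf P}$ on at most $L$ variables, all outside $\mathbf{sc}(\mathsf P)$, such that*

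$$p(\kappa_{\mathsf P})\ge\frac{\beta}{4sn2^L},\qquad p(\mathsf P\text{ is visited}\mid\kappa_{\mathsf P})\ge1-\beta. \tag{1}$$

Regular selectivity is what makes this work. An input which agrees with the values along a path, and touches the path anywhere, follows it to its end. Every other way of producing these values is therefore independent of the weights on the path.

We call $\mathsf P$ *heavy* if $r(\mathsf P)\ge\beta$. For the root, and for nodes which are not heavy, we let $\kappa_{\mathsf P}$ be the empty context $\emptyset$. By trying all short contexts, the learner obtains nearly correct samples from every heavy node.

### 3.2. Pairwise Tests Find Products

For a node $\mathsf N$ and a set $A\subseteq[n]$ define

$$\mathrm{dep}_{\mathsf N}(A)=\mathrm{TV}\big(p_{\mathsf N},\ p_{\mathsf N}|_{\mathbf{sc}(\mathsf N)\cap A}\otimes p_{\mathsf N}|_{\mathbf{sc}(\mathsf N)\setminus A}\big).$$

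Every covariance across this cut is at most $\mathrm{dep}_{\mathsf N}(A)$ in absolute value. Parity shows that there is no converse in general. With random weights there is one, simultaneously for all cuts.

**Lemma 2.** *Let $M=8s^3(24\phi s^3/\delta)^4$. With probability at least $1-\delta$ over the weights, for all product nodes $\mathsf P$ and all non-empty $A\subsetneq\mathbf{sc}(\mathsf P)$,*

$$\mathrm{dep}_{\mathsf P}(A)\le M\max_{i\in A,\ j\in\mathbf{sc}(\mathsf P)\setminus A}\big|\mathrm{Cov}_{p_{\mathsf P}}(X_i,X_j)\big|. \tag{2}$$

The bound is linear in the covariance, which matters because we apply it at logarithmically many nested scales. Approximate independence also passes from a node to its likely descendants.

**Lemma 3.** *For all weights, all nodes $\mathsf N,\mathsf N'$ and all $A$, we have $r(\mathsf N,\mathsf N')\,\mathrm{dep}_{\mathsf N'}(A)\le6\,\mathrm{dep}_{\mathsf N}(A)$.*

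### 3.3. Structure Learning

The true scopes cannot in general be recovered. Two groups of variables may share a scope only because they interact in a descendant which is reached with exponentially small probability. Any test with a threshold will separate such groups early, and may join them again further down. The learner must then work with the intersection of the blocks found along a whole path, and there can be exponentially many such intersections.

We avoid this by varying the threshold with the depth. Let $\nu(t)$ be the largest $\ell$ such that $2^\ell$ divides $t$. At depth $t$ we use the threshold $\tau_{\nu(t)}$, where $\tau_0\ll\tau_1\ll\cdots$. A test with a higher threshold reproduces all separations made earlier with lower ones, so only logarithmically many tests need to be remembered. The parameters are

$$\lambda=\frac1{\lceil20n^2/\varepsilon\rceil},\qquad B=n\ln\frac1\lambda,\qquad\mu=\frac{\varepsilon}{18s^2B},\qquad h=\lfloor\log_2(n+1)\rfloor,$$

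$$\tau_\ell=\frac\lambda B\Big(\frac{\mu}{13M}\Big)^{h+1-\ell}\quad(0\le\ell\le h+1),\qquad\beta=\frac{\tau_0}4, \tag{3}$$

with $L$ and $M$ as in Lemmas 1 and 2. Note that $\beta\le\mu$ and $2B\beta\le\lambda$. From now on, all contexts have at most $L$ variables. A *batch* consists of $m$ fresh samples, where $m$ is fixed in the proof.

---

**Algorithm 1** FindScopes

1. Draw a batch.
2. For each context $\kappa$ and each $\ell\le h$, form a graph on $[n]$. Join $i$ and $j$ if their empirical covariance, among the samples satisfying $\kappa$, exceeds $\tau_\ell$ in absolute value. Let $\Pi_\ell(\kappa)$ be the partition into connected components.
3. Let $\mathcal K$ consist of all non-empty intersections of at most $h+1$ blocks of these partitions.

---

Algorithm 2 builds networks $H_t(K,\kappa)$ with scope $K$. If $t=n+1$ or $K\notin\mathcal K$, then $H_t(K,\kappa)$ is the uniform distribution on $K$. For any $K\subseteq[n]$ put

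$$F_t(K,\kappa)=\prod_{J\in\Pi_{\nu(t)}(\kappa)}H_t(J\cap K,\kappa). \tag{4}$$

---

**Algorithm 2** LearnNetwork

1. Run FindScopes.
2. For $t=n,\dots,1$, draw a batch and do the following for each $K\in\mathcal K$.
   - Form the candidates $F_{t+1}(K,\kappa')$, for all contexts $\kappa'$.
   - Form the candidates
     $$(1-\theta)\,\mathbb 1[X_j=0]\,F_{t+1}(K\setminus\{j\},\kappa_0)+\theta\,\mathbb 1[X_j=1]\,F_{t+1}(K\setminus\{j\},\kappa_1),$$
     for all $j\in K$, all contexts $\kappa_0,\kappa_1$ and all $\theta\in\{\lambda,2\lambda,\dots,1-\lambda\}$.
   - For each context $\kappa$, let $H_t(K,\kappa)$ be a candidate of maximum likelihood on the samples satisfying $\kappa$.
3. Return $Q=F_1([n],\emptyset)$.

---

If no sample satisfies a context, the choices for it are arbitrary. Sub-networks are shared and never copied. After collapsing chains of products, $Q$ is a regular selective SPN.

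For the analysis, consider a path $\pi$ in the true network from the root to a product node, and let $\mathsf P_1=\mathsf R,\dots,\mathsf P_t$ be its product nodes. Call $\pi$ *typical* if $r(\mathsf P_u,\mathsf P_v)\ge\mu$ for all $u\le v\le t$. Let $\Lambda(\pi)$ be the common refinement of the partitions $\Pi_{\nu(u)}(\kappa_{\mathsf P_u})$, $u\le t$, restricted to $\mathbf{sc}(\mathsf P_t)$.

**Lemma 4.** *Assume the conclusions of Lemmas 1 and 2. Assume also that for each heavy $\mathsf P$, the empirical covariances given $\kappa_{\mathsf P}$ are accurate to within $\beta$. Let $\pi$ be a typical path ending in $\mathsf P$, and let $K\in\Lambda(\pi)$. Then:*

1. *$K$ lies in the scope of one child of $\mathsf P$.*
2. *$K\in\mathcal K$.*
3. *For each $j\in\mathbf{sc}(\mathsf P)\setminus K$ there is a set $A\supseteq K$ with $j\notin A$ and $\mathrm{dep}_{\mathsf P}(A)\le\lambda/B$.*

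Thus Algorithm 2 can imitate the true network along all typical paths, which leads to Theorem 1.

### 3.4. Polynomially Many Samples

The small thresholds are needed only to keep the output explicit. For a network $G$, a set $K$ and an input $\mathbf y$, let $G[K,\mathbf y]$ be obtained by replacing each sum node $\mathsf S$ which tests some $j\notin K$ by its child $\mathsf S_{y_j}$. This is a regular selective SPN with scope $K$.

For Theorem 2 we make three changes to the algorithm.

- We set $h=0$ in (3) and use $\Pi_0$ in every round.
- We compute $H_t(J,\kappa)$ only for $J\in\Pi_0(\kappa)$. Let $G_t(\kappa)$ be the product of these networks. The output is $G_1(\emptyset)$.
- In the candidates, each factor $F_{t+1}(K',\kappa')$ is replaced by $G_{t+1}(\kappa')[K',\mathbf y]$. Here $\mathbf y$ ranges, separately for each factor, over an additional batch drawn in that round.

The replacement of sum nodes is never carried out. We only store $K'$, $\mathbf y$ and a pointer to $G_{t+1}(\kappa')$.

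The closest earlier algorithms come from two lines of work. Ron et al. (1998) and Clark & Thollard (2004) learn probabilistic deterministic automata with distinguishable states in polynomial time. These models share sub-networks, but the variable order is fixed and known, and there are no products to discover. The order is also known in the smoothed analysis of hidden Markov models by Bhaskara et al. (2019). Narasimhan & Bilmes (2004) and Chechetka & Guestrin (2007) learn unknown structures of bounded treewidth by dynamic programming over separators and components. Algorithm 2 follows that plan, with contexts in place of separators, since our networks can have large treewidth. For SPNs themselves, Aden-Ali & Ashtiani (2020) bound the sample complexity of tree-shaped networks, and Leland & Choi (2026) give efficient guarantees for the weights of a selective network of known structure.

Several ideas in the proofs also have precedents. Travers & Crutchfield (2011) show that an observer synchronizes exponentially fast to a fixed finite-state source, at a rate depending on the source. Lemma 1 is a counterpart which needs no variable order and whose rate depends only on $\phi$. Splitting variables by pairwise tests is the rule used in LearnSPN (Gens & Domingos, 2013). Anti-concentration of polynomials in perturbed parameters was used to expose low-order correlations by Kalai et al. (2009); see also Chandrasekaran & Klivans (2025). The threshold schedule adapts the binary counter of Bentley & Saxe (1980).

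## 4. Conclusion

Once the weights are random, no graph prevents a regular selective SPN from being learned in quasi-polynomial time. This includes networks with shared components and context-dependent variable orders. The algorithm needs only conditioning on a few variables, pairwise tests and likelihood comparisons.

The result is theoretical, and the algorithm is not practical as stated. It treats binary variables, and its output may be quasi-polynomially larger than the true network. We do not know whether polynomial time is possible, whether perturbations of inverse polynomial width suffice, or whether regularity can be dropped.

## Proofs

We prove both theorems with failure probability $3\delta$. Running the algorithms with $\delta/3$ gives the stated form.

**Proof of Lemma 1.** Let $w$ be one of the weights $w_{\mathsf S,b}$. Then $\sqrt w$ has density at most $2\phi$, and hence variance at least $1/(48\phi^2)$. Since $\mathbb Ew\le1$,

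$$\mathbb E\sqrt w\le\rho\sqrt{\mathbb Ew},\qquad\rho=e^{-1/(96\phi^2)}. \tag{5}$$

A *segment* $\sigma$ is a path which starts at a sum node $\mathsf S^1$, passes through sum nodes $\mathsf S^1,\dots,\mathsf S^L$ by branches $b_1,\dots,b_L$, and ends in the product node $\mathsf S^L_{b_L}$. Its context $\kappa_\sigma$ assigns $b_i$ to the variable tested by $\mathsf S^i$. Let $W_\sigma=\prod_iw_{\mathsf S^i,b_i}$, and define

$$a_\sigma=p(\text{the tree contains }\sigma)\le W_\sigma,\qquad c_\sigma=p(\kappa_\sigma\text{ holds and the end of }\sigma\text{ is not visited}).$$

An input which satisfies $\kappa_\sigma$ and visits some $\mathsf S^i$ also visits the end of $\sigma$. The inputs counted in $c_\sigma$ therefore avoid every $\mathsf S^i$, so $c_\sigma$ does not depend on $\theta_{\mathsf S^1},\dots,\theta_{\mathsf S^L}$. Independence, (5) and Jensen's inequality give

$$\mathbb E\sqrt{a_\sigma c_\sigma}\le\rho^L\sqrt{\mathbb EW_\sigma\ \mathbb Ec_\sigma}.$$

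Group the segments by their first node and by the variable $j$ tested last. There are at most $sn$ groups. Within a group the branches determine the segment, because $\mathsf S^{i+1}$ is the only child of $\mathsf S^i_{b_i}$ with $j$ in its scope. So a group has at most $2^L$ segments, and their contexts are pairwise contradictory. Hence $\sum W_\sigma\le1$ and $\sum c_\sigma\le1$ within each group. By Cauchy-Schwarz,

$$\mathbb E\sum_\sigma\sqrt{a_\sigma c_\sigma}\le sn\rho^L\le\delta\beta^2/2.$$

By Markov's inequality, the sum is at most $\beta^2/2$ with probability at least $1-\delta$. Assume this, and call $\sigma$ *ambiguous* if $c_\sigma>\beta a_\sigma$. Ambiguous segments satisfy $a_\sigma\le\sqrt{a_\sigma c_\sigma/\beta}$, so their $a_\sigma$ sum to at most $\beta/2$.

Add to the segments all paths from the root to a product node with fewer than $L$ sum nodes. Counting by last variable and branches, there are at most $n2^L$ of them. Each has $c_\sigma=0$. In total we have at most $2sn2^L$ paths.

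Every tree which contains $\mathsf P$ contains one of these paths ending in $\mathsf P$. If $r(\mathsf P)\ge\beta$, the unambiguous ones ending in $\mathsf P$ have total mass at least $\beta/2$, so one of them has $a_\sigma\ge\beta/(4sn2^L)$. Its context avoids $\mathbf{sc}(\mathsf P)$. It satisfies (1) because $p(\kappa_\sigma)\ge a_\sigma$ and $c_\sigma\le\beta a_\sigma$. □

**Proof of Lemma 2.** For sum nodes $\mathsf U,\mathsf V$ put $\Delta(\mathsf U,\mathsf V)=r(\mathsf U_1,\mathsf V)-r(\mathsf U_0,\mathsf V)$. This is zero unless $\mathsf V$ is a proper descendant of $\mathsf U$. Let $\bar A=\mathbf{sc}(\mathsf P)\setminus A$. We call a sum node below $\mathsf P$ an $A$-node or an $\bar A$-node according to the variable it tests.

*Step 1.* We show that, for all weights,

$$\mathrm{dep}_{\mathsf P}(A)\le\sum_{(\mathsf U,\mathsf V)}r(\mathsf P,\mathsf U)\,|\Delta(\mathsf U,\mathsf V)|, \tag{6}$$

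where the sum is over ordered pairs of sum nodes on opposite sides.

Give each sum node $\mathsf S$ an independent coin with bias $\theta_{\mathsf S}$. The coins determine a tree from $\mathsf P$ and an assignment $\mathbf x$ with distribution $p_{\mathsf P}$. Let $\alpha$ and $\gamma$ be the coins of the $A$-nodes and the $\bar A$-nodes, and let $\alpha',\gamma'$ be independent copies. Write $\mathcal T$ and $\mathcal T'$ for the trees of $(\alpha,\gamma)$ and $(\alpha',\gamma)$.

Suppose $\mathbf x_{\bar A}(\alpha,\gamma)\ne\mathbf x_{\bar A}(\alpha',\gamma)$. Then some $\bar A$-node of $\mathcal T$ is missing from $\mathcal T'$. Let $\mathsf V$ be a topmost such node in $\mathcal T$. Let $\mathsf F$ be the product node which follows the last $\bar A$-node above $\mathsf V$ in $\mathcal T$, or $\mathsf F=\mathsf P$ if there is none. That $\bar A$-node lies in both trees and has the same coin in both, so $\mathsf F\in\mathcal T'$.

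Call a path from $\mathsf F$ to $\mathsf V$ *admissible* if $\mathsf F$ is $\mathsf P$ or a child of an $\bar A$-node, and all sum nodes on the path before $\mathsf V$ are $A$-nodes. We have shown that three events occur for some admissible path $\sigma$:

- $\mathsf F\in\mathcal T$;
- the coins $\alpha$ follow $\sigma$;
- the tree grown from $\mathsf F$ with $(\alpha',\gamma)$ misses $\mathsf V$.

The first event depends on coins of ancestors of $\mathsf F$. The second depends on coins $\alpha$ below $\mathsf F$, and the third on coins $\alpha',\gamma$ below $\mathsf F$. So for fixed $\sigma$ they are independent, with joint probability $\Pr[\sigma\subseteq\mathcal T]\,(1-r(\mathsf F,\mathsf V))$.

Along $\sigma$, the quantity $r(\cdot,\mathsf V)$ ends at 1. It is unchanged from a product node to its child, since only one child can lead to $\mathsf V$. At a sum node $\mathsf U$ it changes by at most $|\Delta(\mathsf U,\mathsf V)|$. Thus $1-r(\mathsf F,\mathsf V)\le\sum_{\mathsf U\in\sigma}|\Delta(\mathsf U,\mathsf V)|$.

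A tree contains at most one admissible path to $\mathsf V$. Hence $\Pr[\sigma\subseteq\mathcal T]$, summed over the admissible paths to $\mathsf V$ through $\mathsf U$, is at most $r(\mathsf P,\mathsf U)$. Therefore

$$\Pr[\mathbf x_{\bar A}(\alpha,\gamma)\ne\mathbf x_{\bar A}(\alpha',\gamma)]\le\sum_{A\text{-nodes }\mathsf U}\ \sum_{\bar A\text{-nodes }\mathsf V}r(\mathsf P,\mathsf U)\,|\Delta(\mathsf U,\mathsf V)|.$$

The same holds with the sides exchanged. The pair $(\mathbf x_A(\alpha,\gamma'),\mathbf x_{\bar A}(\alpha',\gamma))$ is distributed as the product of the two marginals, so this coupling proves (6).

*Step 2.* Let $\xi=\delta/(24\phi s^3)$. We use two facts about a variable $\theta\in[0,1]$ with density at most $\phi$.

(a) $|a_1\theta+a_0|\ge\xi|a_1|$, except with probability $2\phi\xi$.

(b) If $\max(|a_1|,|a_2|)\ge a>0$, then $|a_2\theta^2+a_1\theta+a_0|\ge a\xi^2/4$, except with probability $4\phi\xi$.

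Fact (a) is immediate. For (b), if $|a_2|\ge a/4$, it suffices that $\theta$ has distance at least $\xi$ from both complex roots. Otherwise the derivative has absolute value at least $a/2$ on $[0,1]$, and the exceptional set has length at most $\xi^2$.

Fix $\mathsf P$, a node $\mathsf U$ below it testing $i$, and a proper descendant $\mathsf V$ of $\mathsf U$ testing $j$. Then $i\notin\mathbf{sc}(\mathsf V)$. Let $f$ be the covariance of $X_i$ and $X_j$ under $p_{\mathsf P}$. By the Markov property, $f$ is affine in $\theta_{\mathsf V}$ with slope

$$g=p_{\mathsf P}(X_i=1,\ \mathsf V\text{ visited})-p_{\mathsf P}(X_i=1)\,r(\mathsf P,\mathsf V).$$

Let $\mathsf W$ range over the nodes testing $i$. Condition on all weights other than $\theta_{\mathsf V}$ and the $\theta_{\mathsf W}$. This fixes the numbers $r_{\mathsf W}=r(\mathsf P,\mathsf W)$ and $d_{\mathsf W}=r_{\mathsf W}\Delta(\mathsf W,\mathsf V)$, because no path tests $i$ twice and no $\mathsf W$ lies below $\mathsf V$.

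Each tree contains exactly one $\mathsf W$. So $\sum r_{\mathsf W}=1$, and the probability of any event is affine in the vector $(\theta_{\mathsf W})$. The slopes of $p_{\mathsf P}(X_i=1)$ and $r(\mathsf P,\mathsf V)$ are $r_{\mathsf W}$ and $d_{\mathsf W}$, respectively. Hence

$$g=-\Big(\sum_{\mathsf W}r_{\mathsf W}\theta_{\mathsf W}\Big)\Big(\sum_{\mathsf W}d_{\mathsf W}\theta_{\mathsf W}\Big)+\text{an affine function of }(\theta_{\mathsf W}).$$

Put $D=|d_{\mathsf U}|$ and suppose $D>0$. Now fix $\mathsf W$ to be a node maximizing $r_{\mathsf W}$, so that $r_{\mathsf W}\ge1/s$. Write $g=a_2\theta_{\mathsf W}^2+a_1\theta_{\mathsf W}+a_0$. There are two cases.

- If $|d_{\mathsf W}|\ge D/2$, then $|a_2|=r_{\mathsf W}|d_{\mathsf W}|\ge D/(2s)$.
- Otherwise $\mathsf W\ne\mathsf U$, and $a_1$ is affine in $\theta_{\mathsf U}$ with slope of absolute value $|r_{\mathsf W}d_{\mathsf U}+r_{\mathsf U}d_{\mathsf W}|\ge D/(2s)$. By (a), $|a_1|\ge\xi D/(2s)$ except with probability $2\phi\xi$.

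In both cases, apply (b) to $\theta_{\mathsf W}$ with $a=\xi D/(2s)$, and then (a) to $\theta_{\mathsf V}$. Except with probability $8\phi\xi$,

$$|f|\ge\frac{\xi^4}{8s}\,r(\mathsf P,\mathsf U)\,|\Delta(\mathsf U,\mathsf V)|.$$

This also holds when $D=0$. There are at most $3s^3$ triples $(\mathsf P,\mathsf U,\mathsf V)$, so it holds for all of them with probability at least $1-\delta$. The sum in (6) has at most $s^2$ terms, which gives (2) with $M=8s^3\xi^{-4}$. □

**Proof of Lemma 3.** Assume $r(\mathsf N,\mathsf N')>0$. Let $q$ be the product distribution in the definition of $\mathrm{dep}_{\mathsf N}(A)$. Let $\mathbf z$ range over the assignments to $\mathbf{sc}(\mathsf N)\setminus\mathbf{sc}(\mathsf N')$ with $p_{\mathsf N}(\mathbf z)>0$; these also have $q(\mathbf z)>0$. By the triangle inequality,

$$\sum_{\mathbf z}p_{\mathsf N}(\mathbf z)\,\mathrm{TV}\big(p_{\mathsf N}(\cdot\mid\mathbf z),\,q(\cdot\mid\mathbf z)\big)\le2\,\mathrm{TV}(p_{\mathsf N},q).$$

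The $\mathbf z$ for which $\mathsf N'$ is visited have total mass $r(\mathsf N,\mathsf N')$, and for them $p_{\mathsf N}(\cdot\mid\mathbf z)=p_{\mathsf N'}$. Each $q(\cdot\mid\mathbf z)$ is a product across $A$. A distribution within distance $e$ of some product is within $3e$ of the product of its own marginals. So for these $\mathbf z$ the distance is at least $\mathrm{dep}_{\mathsf N'}(A)/3$, and the claim follows. □

**Proof of Lemma 4.** Let $\mathsf P$ be any heavy node and let $\tilde p=p(\cdot\mid\kappa_{\mathsf P},\ \mathsf P\text{ visited})$. By the Markov property, under $\tilde p$ the variables in $\mathbf{sc}(\mathsf P)$ have distribution $p_{\mathsf P}$ and are independent of the others. By (1), $\tilde p$ is within distance $\beta$ of $p(\cdot\mid\kappa_{\mathsf P})$, so their covariances differ by at most $3\beta$. The empirical covariances are therefore within $4\beta=\tau_0$ of those of $\tilde p$. For every $\ell\le h$ this has two consequences:

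(A) Each block of $\Pi_\ell(\kappa_{\mathsf P})$ which meets $\mathbf{sc}(\mathsf P)$ lies in the scope of one child of $\mathsf P$.

(B) Each block $A$ of $\Pi_\ell(\kappa_{\mathsf P})$ has $\mathrm{dep}_{\mathsf P}(A)\le2M\tau_\ell$.

Indeed, variables which are independent under $\tilde p$ are never joined, which gives (A). Variables in different blocks have covariance at most $2\tau_\ell$ in absolute value, so Lemma 2 gives (B).

All product nodes $\mathsf P_1,\dots,\mathsf P_t$ of a typical path are heavy, since $\mu\ge\beta$. Claim 1 follows from (A).

Let $u\le v\le t$ and let $A$ be a block of $\Pi_{\nu(u)}(\kappa_{\mathsf P_u})$. By (B) and Lemma 3,

$$\mathrm{dep}_{\mathsf P_v}(A)\le12M\tau_{\nu(u)}/\mu\le\tau_{\nu(u)+1}-\tau_0. \tag{7}$$

For Claim 3, some such block contains $K$ but not $j$. Apply (7) to it with $v=t$, and use $\tau_{h+1}=\lambda/B$.

For Claim 2, suppose $u<v\le t$ and $\nu(v)>\nu(u)$. By (7), the graph defining $\Pi_{\nu(v)}(\kappa_{\mathsf P_v})$ has no edge across $A$ inside $\mathbf{sc}(\mathsf P_v)$. By (A), it has no edge leaving $\mathbf{sc}(\mathsf P_v)$. So on $\mathbf{sc}(\mathsf P_v)\supseteq\mathbf{sc}(\mathsf P_t)$, the partition with index $v$ refines the one with index $u$.

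We may therefore omit from the definition of $\Lambda(\pi)$ every index which is followed by one with larger $\nu$. Between two integers with equal $\nu$ lies one with larger $\nu$. Hence the remaining indices have distinct values of $\nu$, and there are at most $h+1$ of them. The index $t$ remains, and by (A) its block containing $K$ already lies inside $\mathbf{sc}(\mathsf P_t)$. Thus $K$ is an intersection of at most $h+1$ blocks. □

**Proof of Theorem 1.** Fix weights which satisfy the conclusions of Lemmas 1 and 2. For a network $H$ whose scope is contained in that of a distribution $q$, write $\mathcal L(q,H)=\mathbb E_q[-\ln H]$. All weights used by the algorithm are at least $\lambda$, so $-\ln H\in[0,B]$. Consequently

$$|\mathcal L(q,H)-\mathcal L(q',H)|\le B\ \mathrm{TV}\big(q|_{\mathbf{sc}(H)},\,q'|_{\mathbf{sc}(H)}\big). \tag{8}$$

*Samples and time.* There are $C\le(2n+1)^L$ contexts, $|\mathcal K|\le(n(h+1)C)^{h+1}$ scopes, and at most $2nC^2/\lambda$ candidates per scope and round. The candidates of a round do not depend on its batch.

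By (1), the Chernoff and Hoeffding bounds and a union bound, a batch size $m=(2^LZ/\beta)^{O(1)}$ ensures the following with probability at least $1-\delta$. For every heavy $\mathsf P$, conditionally on $\kappa_{\mathsf P}$, all empirical covariances are accurate to within $\beta$, and the empirical losses of all candidates are accurate to within $\lambda$. Assume this from now on.

By (3), $\ln(1/\beta)=O((h+1)\log Z)$, so $L=O(\phi^2(h+1)\log Z)$. The number of samples is $(n+1)m=Z^{O(\phi^2\log n)}$. A candidate is evaluated along its calculation tree in $\mathrm{poly}(n)$ steps. The time is therefore polynomial in $m$, $C$ and $|\mathcal K|$, which gives $Z^{O(\phi^2\log^3n)}$.

For heavy $\mathsf P$, the marginal of $p(\cdot\mid\kappa_{\mathsf P})$ on $\mathbf{sc}(\mathsf P)$ is within distance $\beta$ of $p_{\mathsf P}$. Let $K\in\mathcal K$ be a subset of $\mathbf{sc}(\mathsf P)$. By (8) and $2B\beta\le\lambda$, every candidate $H$ for $K$ in round $t$ satisfies

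$$\mathcal L\big(p_{\mathsf P},H_t(K,\kappa_{\mathsf P})\big)\le\mathcal L(p_{\mathsf P},H)+3\lambda. \tag{9}$$

*One step.* For a path $\pi$ from the root with $t$ product nodes, ending in $\mathsf P$, define

$$E(\pi)=\sum_{K\in\Lambda(\pi)}\mathcal L\big(p_{\mathsf P},H_t(K,\kappa_{\mathsf P})\big)-\mathrm{Ent}(p_{\mathsf P}).$$

We always have $E(\pi)\le B$, and $E(\pi)=0$ if the scope of $\mathsf P$ is empty. For the path consisting of the root alone, $E(\pi)=\mathrm{KL}(p\,\|\,Q)$.

Let $\pi$ be typical with $\mathbf{sc}(\mathsf P)\ne\emptyset$, so that $t\le n$. By Lemma 4, each $K\in\Lambda(\pi)$ belongs to $\mathcal K$ and lies in the scope of a child $\mathsf S$ of $\mathsf P$. Let $\mathsf S$ test $j$, and write

$$F_{K,b}=F_{t+1}(K\setminus\{j\},\kappa_{\mathsf S_b}),\qquad R_K=\sum_bw_{\mathsf S,b}\,\mathcal L(p_{\mathsf S_b},F_{K,b}).$$

Suppose $j\in K$. The open interval of length $2\lambda$ starting at $(1-2\lambda)\theta_{\mathsf S}$ contains a grid point $\theta$. For it, $\theta\ge(1-2\lambda)\theta_{\mathsf S}$ and $1-\theta\ge(1-2\lambda)(1-\theta_{\mathsf S})$. Consider the candidate which tests $j$ with weight $\theta$ and has branches $F_{K,0},F_{K,1}$. Since $-\ln(1-2\lambda)\le4\lambda$, its loss under $p_{\mathsf P}$ is at most $\mathrm{Ent}(\theta_{\mathsf S})+4\lambda+R_K$, where $\mathrm{Ent}(\theta_{\mathsf S})$ is the binary entropy.

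Suppose $j\notin K$. Then $F_{K,0}$ and $F_{K,1}$ are themselves candidates. By (8), the better one has loss at most

$$\sum_bw_{\mathsf S,b}\,\mathcal L(p_{\mathsf S},F_{K,b})\le R_K+B\sum_bw_{\mathsf S,b}\,\mathrm{TV}(p_{\mathsf S}|_K,\,p_{\mathsf S_b}|_K).$$

The last sum is the distance between the joint distribution of $(X_j,X_K)$ and the product of its two marginals. By Claim 3 of Lemma 4 it is at most $\lambda/B$, so the loss is at most $R_K+\lambda$.

Let $\pi\mathsf S_b$ denote $\pi$ extended through $\mathsf S$ to $\mathsf S_b$. By (4) and the definition of $\Lambda$,

$$\prod_{K\in\Lambda(\pi),\ K\subseteq\mathbf{sc}(\mathsf S)}F_{K,b}=\prod_{K'\in\Lambda(\pi\mathsf S_b)}H_{t+1}(K',\kappa_{\mathsf S_b}).$$

Moreover, $\mathrm{Ent}(p_{\mathsf P})=\sum_{\mathsf S}\big(\mathrm{Ent}(\theta_{\mathsf S})+\sum_bw_{\mathsf S,b}\mathrm{Ent}(p_{\mathsf S_b})\big)$, where $\mathsf S$ ranges over the children of $\mathsf P$. For each $\mathsf S$, exactly one block contains its tested variable. Summing (9) over the at most $n$ blocks gives

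$$E(\pi)\le7n\lambda+\sum_{\mathsf S}\sum_bw_{\mathsf S,b}\,E(\pi\mathsf S_b). \tag{10}$$

*Summing up.* Expand (10) from the root, stopping at empty scopes and at paths which are not typical. The coefficient of each path is the probability that a random calculation tree contains it.

A tree has at most $n$ product nodes with non-empty scope, so the additive terms contribute at most $7n^2\lambda$. Each minimal non-typical path in a tree ends in its own node $\mathsf P'$, which lies below some $\mathsf P$ with $r(\mathsf P,\mathsf P')<\mu$. A given such pair occurs with probability $r(\mathsf P)\,r(\mathsf P,\mathsf P')<\mu$, and there are at most $9s^2$ pairs. Therefore

$$\mathrm{KL}(p\,\|\,Q)\le7n^2\lambda+9s^2\mu B\le\tfrac7{20}\varepsilon+\tfrac12\varepsilon\le\varepsilon.\qquad\square$$

**Proof of Theorem 2.** Now $h=0$, so $L=O(\phi^2\log Z)$. There are at most $nC$ blocks per round and at most $2nC^2m^2/\lambda$ candidates per block. As before, $m=Z^{O(\phi^2)}$ suffices for (A), (B) and (9), and the time is $Z^{O(\phi^2\log n)}$, provided that candidates can be evaluated quickly.

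*Evaluation and sampling.* Descend through the representation, carrying a set $I$ of free variables and values for the others.

- At a product, enter only the blocks $J$ which meet $I$, with free set $I\cap J$.
- At a sum node testing a free variable, read or sample that variable, record its weight and remove it from $I$.
- At any other sum node, follow the carried value.
- At a stored restriction $[K',\mathbf y]$, overwrite the values outside $K'$ by $\mathbf y$.

The calls belonging to one round have disjoint non-empty free sets. So there are at most $n$ calls per round and $\mathrm{poly}(n)$ operations in total.

*Accuracy.* Consider $\mathsf P$ and $t$ with $|\mathbf{sc}(\mathsf P)|\le n+1-t$. If $\mathsf P$ is heavy, its scope is a union of blocks $J$ of $\Pi_0(\kappa_{\mathsf P})$ by (A). Let $E_t(\mathsf P)=\mathrm{KL}\big(p_{\mathsf P}\,\|\,\prod_JH_t(J,\kappa_{\mathsf P})\big)$, the product being over these blocks. If $\mathsf P$ is not heavy, put $E_t(\mathsf P)=B$.

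Let $\mathsf P$ be heavy, let $\mathsf S$ be a child testing $j$, and suppose that $\mathsf S_b$ is heavy. Put $G=G_{t+1}(\kappa_{\mathsf S_b})$. For a block $J\subseteq\mathbf{sc}(\mathsf S)$ of $\Pi_0(\kappa_{\mathsf P})$, put $K=J\setminus\{j\}$. Let $f_K(\mathbf x)\in[0,B]$ be the sum of $-\ln w$ over the weights $w$ which $\mathbf x$ selects in $G$ at nodes testing variables in $K$. By (A), $f_K$ depends only on the variables in $\mathbf{sc}(\mathsf S_b)$. The sets $K$ partition this scope, so

$$\sum_K\mathbb E_{p_{\mathsf S_b}}f_K=\mathrm{Ent}(p_{\mathsf S_b})+E_{t+1}(\mathsf S_b).$$

Also $-\ln G[K,\mathbf y](\mathbf x_K)=f_K(\mathbf x_K,\mathbf y_{[n]\setminus K})$. Let $\mathbf x\sim p_{\mathsf S_b}$, and let $\mathbf y$ be an independent sample from $p$ conditioned on visiting $\mathsf S_b$. On $\mathbf{sc}(\mathsf S_b)$, this mixed input is distributed as the product of the two marginals of $p_{\mathsf S_b}$ across $J$. Hence

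$$\mathbb E_{\mathbf y}\,\mathcal L\big(p_{\mathsf S_b},G[K,\mathbf y]\big)\le\mathbb E_{p_{\mathsf S_b}}f_K+B\,\mathrm{dep}_{\mathsf S_b}(J).$$

By Markov's inequality, an unconditioned sample $\mathbf y$ from $p$ achieves this bound up to an additive $\lambda$ with probability at least $\beta\lambda/(B+\lambda)$. The network $G$ is fixed before the additional batch is drawn. So for $m=Z^{O(\phi^2)}$, and within the same failure probability $\delta$ for the samples, this batch contains such a $\mathbf y$ for every $t,\mathsf P,\mathsf S,b,J$.

Now repeat the derivation of (10) with these networks $G[K,\mathbf y]$ in place of $F_{K,b}$, using (B) in place of Claim 3 of Lemma 4. If $\mathsf S_b$ is not heavy, use any $\mathbf y$; the losses of that branch then sum to at most $B$. By Lemma 3 and (B), $w_{\mathsf S,b}\,\mathrm{dep}_{\mathsf S_b}(J)\le12M\tau_0$. The additional error per block is therefore at most $\lambda+24BM\tau_0\le2\lambda$, and

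$$E_t(\mathsf P)\le9n\lambda+\sum_{\mathsf S}\sum_bw_{\mathsf S,b}\,E_{t+1}(\mathsf S_b).$$

Expand this from the root, stopping at empty scopes and at nodes which are not heavy. In expectation, a random tree contains at most $3s\beta$ product nodes which are not heavy. Thus

$$\mathrm{KL}(p\,\|\,Q)=E_1(\mathsf R)\le9n^2\lambda+3s\beta B\le\varepsilon.\qquad\square$$
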